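# Safe Trust Regions for Decentralized PPO Are Exponentially Small in the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the trust region of decentralized PPO must be to exclude policy collapse over a whole training run. In our setting, $N$ agents simultaneously maximize their surrogate objectives within regions of a fixed radius $\epsilon$. If rewards involve only pairs of agents and the regions are symmetric, the return never falls more than $4\epsilon^2$ below an earlier value. Interactions among three agents change the answer: $O(\log(1/\epsilon))$ agents can then suffer a permanent loss of constant size. With interactions of larger but bounded order, the win rate can fall from 99% to 1% in polynomially many iterations. This happens under the clipped objective of IPPO and MAPPO, with an exact critic and all action probabilities in $[1/4,3/4]$. We also prove a matching guarantee. For two-action games of any fixed order at least three, the largest safe radius is $e^{-\Theta(N)}$.

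## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), several agents learn separate policies to maximize a common return. Two standard methods, IPPO [4] and MAPPO [16], apply PPO [9] to every agent at once. They use *independent ratios*, so each agent evaluates its update as if its teammates stood still.

Sun et al. [10] bound the resulting error by the sum of the agents' total variation (TV) distances. They enforce this centralized trust region by giving each agent a radius $\delta/N$, or by bounding its ratios. Their monotonic improvement statement concerns a penalized objective, while their algorithm uses a hard constraint. They argue that a small constraint still protects training from policy collapse.

A small radius certainly makes the loss in one update small. Training consists of many updates, however, and a one-update bound does not say whether the losses accumulate. One might expect that they cannot. An update loses return only near a stationary point, where the agents overshoot, and the next update should correct the overshoot. We therefore ask how small the radius must be, as a function of $N$, to protect an entire run.

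The expectation is correct for pairwise interactions, where we exhibit a quantity that increases even when the return does not. It fails for interactions among three agents. We construct games in which a few agents oscillate with period four, and their oscillation steadily drives the rest of the team downhill. The construction needs only logarithmically many agents, so neither $\delta/N$ nor any other inverse polynomial is a safe radius. Finally, we show that an exponentially small radius is sufficient. To our knowledge, these are the first bounds on how the radius that is safe for a whole run depends on the number of agents.

## 2 Background

### 2.1 Team Games

We consider tasks with one decision. Each agent $k\in\{1,\dots,N\}$ draws an action $a_k\sim\pi_k$. The team then wins with probability $R(\mathbf a)$, and $W\in\{0,1\}$ denotes the outcome. The return is the win rate $J(\pi)=\mathbb E[W]$. Up to a discount factor, this is a Dec-MDP that moves from its initial state to an absorbing win or loss state. Policies are tabular, which includes a shared table indexed by the agent's identity.

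A game has *order* $r$ if $R$ is a sum of terms that each depend on at most $r$ agents. Except in Theorem 3.2, actions are binary and we write $p_k=\pi_k(1)$. Then $J$ is a multilinear polynomial of degree at most $r$ from $[0,1]^N$ to $[0,1]$, and every such polynomial defines a game. We write $g_k=\partial J/\partial p_k$.

### 2.2 Optimization with Independent Ratios

Let $A_k(a_k)=\mathbb E[W\mid a_k]-J(\pi)$ and $\lambda_k=\tilde\pi_k(a_k)/\pi_k(a_k)$. The sum of the agents' surrogate objectives is

$$U_\pi(\tilde\pi)=\sum_k\sum_{a_k}\big(\tilde\pi_k(a_k)-\pi_k(a_k)\big)A_k(a_k)=\langle\nabla J(\pi),\tilde\pi-\pi\rangle .$$

We study three trust regions of radius $\epsilon\in(0,1)$. The first two appear in the analysis of [10].

| Region | Constraint | Largest increase of $p_k$ |
|---|---|---|
| TV | $D_{\rm TV}(\pi_k,\tilde\pi_k)\le\epsilon$ | $\min\{\epsilon,\,1-p_k\}$ |
| Symmetric ratio | $\lambda_k\in[\frac1{1+\epsilon},1+\epsilon]$ | $\epsilon\min\{p_k,\frac{1-p_k}{1+\epsilon}\}$ |
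| PPO ratio | $\lambda_k\in[1-\epsilon,1+\epsilon]$ | $\epsilon\min\{p_k,\,1-p_k\}$ |

The largest decrease is obtained by exchanging $p_k$ and $1-p_k$.

A *run* is a sequence $\pi^0,\pi^1,\dots$ in which all agents simultaneously maximize their surrogates over their regions. With binary actions, agent $k$ takes the largest allowed step in the direction of $g_k$, and stays in place if $g_k=0$.

### 2.3 IPPO and MAPPO

In a team game, the exact centralized and decentralized critics both equal $J(\pi)$. Hence IPPO and MAPPO have the same objective,

$$\sum_k\mathbb E_\pi\Big[\min\big(\lambda_k\hat A,\ \mathrm{clip}(\lambda_k,1\pm\epsilon)\hat A\big)\Big],\qquad \hat A=W-J(\pi).\tag{1}$$

## 3 Trust Region Bounds for Whole Training Runs

We first define the quantity to be bounded. We then treat the cases in which losses cannot accumulate, construct collapsing runs, and give the matching guarantee.

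**Definition 3.1 (Drawdown and safe radius).** The *drawdown* of a run is $\sup_{s\le t}[J(\pi^s)-J(\pi^t)]$. For a given type of region, the *safe radius* $\epsilon^*(N,r,\theta)$ is the supremum of those $\bar\epsilon<1$ such that every run of radius at most $\bar\epsilon$, in every binary game of order $r$ with $N$ agents, has drawdown at most $\theta$.

### 3.1 Joint Ratios and Pairwise Games

Sun et al. also consider clipping the joint ratio $\lambda=\prod_k\lambda_k$. For fully mixed policies in a team game, that objective is at most $\mathbb E[\lambda\hat A]=J(\tilde\pi)-J(\pi)$, and it vanishes at $\tilde\pi=\pi$. Maximizing it therefore gives zero drawdown for every $\epsilon$.

Independent ratios can lose return even with two agents. In pairwise games, however, the bound for one update holds for the whole run.

**Theorem 3.2.** *Consider a game of order two with any number of agents and any finite action sets. Along every run with the TV or symmetric ratio region, the quantity*

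$$J(\pi^t)+\tfrac12U_{\pi^t}(\pi^{t+1})$$

*is nondecreasing, and the drawdown is at most $4\epsilon^2$. For the TV region, the constant 4 is optimal.*

See Appendix A.1 for the proof. It uses two facts: the return is quadratic, and an agent is always allowed to undo its last update.

### 3.2 Policy Collapse with Independent Ratios

Our main result shows that no comparable bound holds beyond pairs.

**Theorem 3.3.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for each of the three regions and every $\epsilon\le\epsilon_0$.*

*(a) Some game of order three with $N\le C\log(1/\epsilon)$ agents has a run with $J(\pi^t)\le J(\pi^0)-c$ for all large $t$.*

*(b) For every $\theta\in(0,\frac12)$, some game of order at most $C\log(1/\theta)$ with $N\le C\log(1/\theta)\log(1/\epsilon)$ agents has a run that stays in $[\frac14,\frac34]^N$ and satisfies*

$$J(\pi^0)\ge1-\theta,\qquad J(\pi^t)\le\theta\quad\text{for all }t\ge\epsilon^{-7}.$$

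Appendix A.2 contains the proof. The construction has three parts.

- **A clock.** Six agents stay near the uniform policy and oscillate with period four.
- **A ratchet.** Four more agents see gradients that point forward in three phases of the clock and strongly backward in the fourth. A hard constraint responds only to signs, so they advance although this lowers the return. The mechanism works against slopes of order $\epsilon^3$.
- **A counter.** The ratchet increments a binary counter whose digits carry costs. Costs grow by a factor $3/2$ per digit, so each carry improves the return and the agents perform it. After $O(\log(1/\epsilon))$ digits, the costs are of constant size.

We can add agents who do not affect the reward. Part (b) therefore gives collapse in $\mathrm{poly}(N)$ iterations for $\epsilon=\delta N^{-\alpha}$, for any fixed $\delta,\alpha>0$ and all large $N$.

### 3.3 Collapse under Ratio Clipping

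In general, clipping a ratio does not bound it [10, 11]. When each agent has little influence on the outcome, the two operations lead to the same update.

**Proposition 3.4.** *Suppose that $p\in(0,1)^N$ and $2|g_k|<J(1-J)$ for all $k$. Then the unconstrained maximizers of (1) are exactly the maximizers of $U_\pi$ over the PPO ratio region.*

Our games satisfy this condition, and the collapse also survives sampling. In the game of Theorem 3.3(b), the agents come in groups of bounded size that play identical roles.

**Corollary 3.5.** *For the PPO ratio region, the runs of Theorem 3.3 maximize (1) at every iteration.*

*Moreover, fix $\theta$ and let $\epsilon$ be sufficiently small. In part (b), let each group share its policy parameter, and replace the expectation in (1) by an average over $\lceil\epsilon^{-7}\rceil$ fresh episodes per iteration. With probability at least $1-\epsilon$, the win rate at iteration $\lceil\epsilon^{-7}\rceil$ is at most $\theta$.*

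Both statements are proved in Appendix A.3.

### 3.4 A Matching Guarantee

A run can descend only through values that $J$ takes at nearly stationary points. The total length of this set of values can be bounded algebraically.

**Theorem 3.6.** *For each of the three regions, every run in a binary game of order $r$ has drawdown at most*

$$24N^3(2r+3)^N\,\epsilon\log(e/\epsilon).$$

We prove this in Appendix A.4. Combining it with Theorem 3.3, applied with $\log(1/\epsilon)$ proportional to $N$, determines the safe radius.

**Corollary 3.7.** *For each of the three regions, every fixed $r\ge3$ and every fixed $\theta\in(0,c)$,*

$$\epsilon^*(N,r,\theta)=e^{-\Theta(N)}.$$

*The same holds for every fixed $\theta\in(0,1)$ when $r$ is a sufficiently large constant. In contrast, $\epsilon^*(N,2,\theta)\ge\sqrt\theta/2$ for the TV and symmetric ratio regions.*

## 4 Related Work

The trust region bounds of [8, 10, 14] concern a single update. Kuba et al. [8] and Zhong et al. [18] obtain monotonic improvement by updating agents sequentially. Their examples of simultaneous updates that reduce the return are the closest precedents for Theorem 3.3. Those examples have two agents and use one large or unconstrained step, so their loss disappears with the step size. Ours does not depend on the radius.

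Zhao and Li [17] compare joint and independent ratios through gradient variance, which favors independent ratios. Wijesundara et al. [13] propose a symmetric treatment of ratios to handle noisy advantages. The effect studied here is present without estimation noise.

Josz and Lai [6] show that, for a fixed coercive tame objective and sufficiently small constant steps, first-order methods eventually stabilize near a critical value. Bolte et al. [2] bound long-run fluctuations of inexact methods. Our question concerns uniformity over objectives and the dependence on dimension. Exponentially long paths also appear in lower bounds for learning in potential games [1], where they delay improvement rather than destroy return.

We borrow several ideas. The proof of Theorem 3.2 adapts the symmetry argument behind the period-two theorem for threshold networks [5]. Karimireddy et al. [7] observed that skewed noise can make a sign method drift the wrong way, and our clock generates such a signal from exact gradients. Our long, nearly stationary path is in the spirit of Whitney's example [12]. Theorem 3.6 rests on a quantitative Sard estimate of the kind introduced by Yomdin [15], which we derive by the valley-line method of D'Acunto and Kurdyka [3].

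## 5 Discussions

**Constraints and penalties.** The Taylor remainder of $J$ is at most $\|\tilde p-p\|_1^2\le N\|\tilde p-p\|_2^2$. Subtracting $N(\tilde p_k-p_k)^2$ from each surrogate therefore makes every update monotone. A linear penalty coefficient thus suffices where a hard constraint must be exponentially small.

**Scope.** Theorem 3.3 is a worst-case result. The games depend on $\epsilon$, the initial policies are chosen, and the constants are far from practical values. We assume a constant radius and full maximization of each objective. The theorem excludes a general guarantee against collapse, but it does not predict collapse on existing benchmarks.

**Open cases.** For games of unrestricted order, our bounds place the safe radius between $e^{-O(N\log N)}$ and $e^{-\Omega(N)}$. We also do not know whether Theorem 3.2 has an analogue for the PPO ratio region, in which an update cannot always be undone.

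## 6 Conclusion

We studied whether hard trust regions on independent ratios protect a whole training run. For pairwise games with symmetric regions, a radius independent of the team size suffices. For every fixed higher order, the safe radius is exponentially small in the number of agents, and the collapsing runs also maximize the clipped objective of IPPO and MAPPO.

## A Appendix: Proofs

### A.1 Proof of Theorem 3.2

Write $J_t=J(\pi^t)$, $G_t=U_{\pi^t}(\pi^{t+1})\ge0$ and $v=\pi^{t+1}-\pi^t$. Let $Q$ be the quadratic part of $J$. Both regions are symmetric, so $\pi^t$ is feasible from $\pi^{t+1}$. Expanding $J$ at the two points gives

$$J_{t+1}-J_t=G_t+Q(v),\qquad J_t-J_{t+1}=U_{\pi^{t+1}}(\pi^t)+Q(v)\le G_{t+1}+Q(v).$$

Subtracting yields $J_{t+1}+G_{t+1}/2\ge J_t+G_t/2$.

In both regions each agent moves by at most $\epsilon$ in TV. Hence $v=\epsilon(\mu-\nu)$ for two policy profiles $\mu,\nu$, and

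$$\frac{Q(v)}{2\epsilon^2}=J(\mu)+J(\nu)-2J\Big(\frac{\mu+\nu}2\Big)\ge-2 .$$

For $s\le t$ we obtain

$$J_{t+1}\ge J_t+G_t/2-4\epsilon^2\ge J_s+G_s/2-4\epsilon^2\ge J_s-4\epsilon^2 .$$

For optimality, let $R=1-(2\bar a-1)^2$, where $\bar a$ is the mean of $N$ binary actions. When all $p_k=p$, we have $J=(1-1/N)(1-(2p-1)^2)$. For $\epsilon\le1/2$, the loss in one TV step tends to $4\epsilon^2(1-1/N)$ as $p\uparrow1/2$. ∎

### A.2 Proof of Theorem 3.3

Fix a small absolute constant $\eta>0$ and put

$$M=3/\eta,\qquad \zeta=\eta^{9/8}.$$

Then $M\zeta=3\eta^{1/8}$ is as small as we wish. Constants implied by $O(M\zeta)$ do not depend on $\eta$. Throughout, $\epsilon$ is sufficiently small in terms of all fixed constants.

#### A.2.1 The clock

Let $h=\epsilon$ for the TV region and $h=\epsilon/2$ otherwise. Describe six agents by the coordinates $(p-\frac12)/h$, collected in $y,y'\in\mathbb R^3$. Set

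$$\Psi=y_1y_2y_3+y_1'y_2'y_3'-\langle y,y'\rangle .$$

Consider the following affinely independent points, indexed modulo 4.

| $t$ | $Y_t$ | $\nabla_y\Psi=\nabla_{y'}\Psi$ at $y=y'=Y_t$ | $Y_{t+1}-Y_t$ |
|---|---|---|---|
| 0 | $(\frac12,1,0)$ | $(-\frac12,-1,\frac12)$ | $(-1,-1,1)$ |
| 1 | $(-\frac12,0,1)$ | $(\frac12,-\frac12,-1)$ | $(1,-1,-1)$ |
| 2 | $(\frac12,-1,0)$ | $(-\frac12,1,-\frac12)$ | $(-1,1,-1)$ |
| 3 | $(-\frac12,0,-1)$ | $(\frac12,\frac12,1)$ | $(1,1,1)$ |

The last two columns have the same signs. For each region, full steps with these signs have a periodic orbit $Y_t+O(\epsilon)$, as follows.

For the TV and symmetric ratio regions, start at $Y_0$. Near $p=\frac12$, upward and downward steps are mutually inverse and have length $h(1+O(\epsilon))$.

For the PPO ratio region, a step sends $u=p-\frac12$ to $u\pm\epsilon(\frac12-|u|)$. Put

$$\alpha=\frac{\epsilon}{4+2\epsilon},\qquad \beta=\frac{\epsilon^2}{2+2(1+\epsilon)^2},\qquad \gamma=\frac\epsilon2-(1+\epsilon)\beta .$$

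The required cycles of $u$ in the three coordinates are $(\alpha,-\alpha,\alpha,-\alpha)$, $(\gamma,\beta,-\gamma,-\beta)$ and $(-\beta,\gamma,\beta,-\gamma)$.

Finally, let $S_m$ be the affine function on $\mathbb R^3$ with $S_m(Y_t)=4\big((t-m)\bmod4\big)$.

#### A.2.2 The wheels

*Wheel* $i\in\{1,\dots,n\}$ consists of four variables $s_{i,0},\dots,s_{i,3}\in[-1,1]$. Extend the second index to $\mathbb Z$ by $s_{i,m+4}=-s_{i,m}$, and let $e_{i,m}=(1+s_{i,m})/2$.

A wheel is *exactly at position* $a$ if $e_{i,m}=0$ for $a\le m\le a+3$. Raising $e_{i,a}$ to 1 then brings it to position $a+1$. We add a constant wheel 0, exactly at position 0.

Let $w_i=(2/3)^i$, $B_{i,m}=s_{i,m-1}s_{i,m}$ and, for $i<n$, $T_{i,m}=s_{i+1,2m}+s_{i+1,2m+1}$. Note that $T_{i,m+2}=-T_{i,m}$. Define

$$V_{i,m}=\begin{cases}10M+T_{i,m}+MT_{i,m+1},&i<n,\\ 10M+S_m(y),&i=n,\end{cases}
\qquad F=h^3\Psi+\sum_{i=0}^nw_i\sum_{m=0}^3V_{i,m}B_{i,m}.$$

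Both $V$ and $B$ have period 4 in $m$.

Let $n$ be the least integer with $w_n\le c_0h^3$. We choose the constant $c_0$ so that the wheels contribute at most $h^3/8$ to each $\partial F/\partial y_j$. Start $y$ and $y'$ at phase 0 of the periodic orbit. While the wheel variables remain in $[-1,1]$, the clock derivatives have the tabulated signs and magnitude at least $h^3/4$. The clock therefore follows its orbit. Start the wheels at $e_{i,m}=\zeta/2$ for $0\le m\le3$.

For $i\ge1$, the normalized derivative $\varphi_{i,m}=w_i^{-1}\partial F/\partial s_{i,m}$ equals

$$\varphi_{i,m}=V_{i,m}s_{i,m-1}+V_{i,m+1}s_{i,m+1}+\tfrac32L_{i-1,\lfloor m/2\rfloor},\tag{2}$$

where

$$L_{i,j}=B_{i,j}-B_{i,j+2}+M(B_{i,j-1}-B_{i,j+1}).$$

We have $\varphi_{i,m+4}=-\varphi_{i,m}$. With the clock on its orbit, $7M\le V\le13M$, $|L|\le2M+2$ and $|\varphi|\le30M$.

#### A.2.3 Two games

In the *plain game*, each wheel variable is one agent, with $s=2p-1$. Then $F$ is multilinear of degree three in $4n+6$ probabilities.

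For the *confined game*, fix an even $K\ge1/\zeta$ with $100M(1-\zeta)^{K-1}\le\frac14$. Each wheel variable is represented by a group of $K$ agents with coordinates $\sigma_j=4p_j-2$. Substitute the mean of the $\sigma_j$ for $s$ in $F$. For each group in wheel $i$, also subtract $100Mw_i\sigma_1\cdots\sigma_K/K$. The result is multilinear of degree $K$.

The members of a group start equal and therefore remain equal. The derivative in each of their coordinates is

$$\frac{w_i}K\big(\varphi_{i,m}-100M\,s_{i,m}^{K-1}\big).\tag{3}$$

A step changes $s$ by at most $4\epsilon$. When $1-4\epsilon\le|s|\le1$, the second term in (3) dominates and points inward. By induction, $s$ stays in $[-1,1]$ and all probabilities stay in $[\frac14,\frac34]$.

In both games the polynomial is bounded on the entire policy cube by an absolute constant $C_1$. Indeed, $\sum_iw_i\le3$, $h^3|\Psi|\le1$ and $w_n|S_m|=O(h^2)$. We define $J$ to be $\frac12$ plus the polynomial divided by $20C_1$, so that $J\in[0.45,0.55]$.

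**Lemma A.1.** *In both games there are an increasing function $z$ and a number $\rho\in[\epsilon/2,2\epsilon]$ with the following properties. One iteration changes $z(e_{i,m})$ by at most $2.1\rho$. If $\varphi_{i,m}\le-\frac12$ and $e_{i,m}\ge\zeta/2$, it lowers $z(e_{i,m})$ by at least $0.9\rho$.*

*Proof.* In the plain game with the TV region, take $z(e)=e$ and $\rho=\epsilon$.

In the plain game with a ratio region, take $z(e)=\log\frac e{1-e}$ and $\rho=\epsilon$. A full step changes $z$ by between $\log(1+\epsilon)$ and $\log\frac{1+\epsilon}{1-\epsilon}$.

In the confined game, take $z(e)=e$. Under the hypotheses, the bracket in (3) is at most $-\frac14$. A full step in $e$ has length $2\epsilon$ for the TV region, and length in $[\frac{\epsilon}{2(1+\epsilon)},\epsilon]$ for the ratio regions. Take $\rho=2\epsilon$ and $\rho=\epsilon/2$, respectively. ∎

Call $e_{i,m}$ *driven down* during a sequence of iterations if $\varphi_{i,m}\le-\frac12$ at all of them, except possibly those in one residue class modulo 4. If this holds for $\tau$ iterations from time $t$, then

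$$z(e^{t+\tau})\le\max\{z(e^t)-0.15\rho\tau,\ z(\zeta/2)\}+5\rho .\tag{4}$$

To see this, consider $j$ consecutive iterations that all start at $e\ge\zeta/2$. At most $(j+3)/4$ are exceptional, so the net change of $z$ is at most $-0.15\rho j+2.25\rho$. Apply this from time $t$, or from one step after the last time at which $e<\zeta/2$.

Put $\tau_*=\big(z(1-\eta)-z(\zeta)\big)/(2.1\rho)$. We use three consequences.

- **(M1)** A variable driven down from $e\le\eta$ stays at most $2\eta$. One driven down from $e\le\zeta/2$ stays at most $\zeta$.
- **(M2)** Moving from $e\le\zeta$ to $e\ge1-\eta$ takes at least $\tau_*$ iterations.
- **(M3)** A variable driven down from $e\le\eta$ for at least $\tau_*$ iterations is at most $\zeta$.

The first two are immediate. For (M3), by (4) it suffices that

$$z(\eta)-\tfrac1{14}\big(z(1-\eta)-z(\zeta)\big)\le z(\zeta/2).$$

This is clear for $z(e)=e$. For the logarithmic choice, the two sides are $(1+\frac{17}{112})\log\eta+O(1)$ and $\frac98\log\eta+O(1)$, so it holds for small $\eta$.

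#### A.2.4 The counter

Assign each wheel an integer position $a_i$, initially zero. When $e_{i,a_i}\ge1-\eta$, we say that wheel $i$ *fires* and increase $a_i$ by one. Define the digits

$$d_i=a_i-2a_{i-1},\qquad 1\le i\le n .$$

Wheel $i\ge1$ is *enabled* if $d_i\le1$ and either $i=n$ or $d_{i+1}=2$. Firing an enabled wheel raises $d_i$ by one and, if $i<n$, resets $d_{i+1}$ to zero. Adjacent wheels are never enabled together. As long as only enabled wheels fire, all digits lie in $\{0,1,2\}$, and an enabled wheel remains enabled until it fires.

For $m\ge0$, the *rest* of $e_{i,m}$ is a time interval that includes its endpoints. It begins at time 0 if $m\le3$. Otherwise it begins when $a_i$ becomes $m-3$, at which time $e_{i,m}=1-e_{i,m-4}\le\eta$. It ends at the first time when $a_i=m$ and wheel $i$ is enabled. The interval from that time until the wheel fires is a *transit*.

Thus the variables with indices $a_i+1,a_i+2,a_i+3$ are always resting, and so is the one with index $a_i$ if the wheel is not enabled. We will maintain the following invariant.

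> **(I)** Only enabled wheels have fired. Every resting variable satisfies $e_{i,m}\le2\eta$. It satisfies $e_{i,m}\le\zeta$ if $m\le a_i+2$, or $d_i=0$, or $i<n$ and $d_{i+1}\ge1$.

Write $x_i=e_{i,a_i}<1-\eta$ and $f_i=e_{i,a_i+3}$.

**Lemma A.2.** *Suppose that (I) holds at time $t$. Let $i\ge1$ and $a=a_i$.*

1. *We have $\varphi_{i,m}\le-\frac12$ for $m=a+1,a+2,a+3$, except possibly when $i=n$ and $m=a+3\equiv t\pmod 4$.*
2. *If wheel $i$ is not enabled, then $\varphi_{i,a}\le-\frac12$.*
3. *If wheel $i$ is enabled and all $f_j\le\zeta$, then $\varphi_{i,a}\ge\frac12$, except possibly when $i=n$ and $a\equiv t\pmod4$.*

*Proof.* Replace by zero each variable $e$ that the hypotheses bound by $\zeta$, and replace $y$ by $Y_t$. This changes (2) by $O(M\zeta+\epsilon)<\frac12$. It suffices to prove the inequalities with margin 1 after this rounding. Each wheel now has the form

$$(s_{a-2},s_{a-1},s_a,s_{a+1},s_{a+2})=(1,\ 1-2f,\ 2x-1,\ -1,\ -1).$$

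*Contribution of wheel $i-1$.* Denote its data by $a',x',f'$, so that $a=2a'+d_i$. We have $x'=0$ if $d_i\le1$, and $f'=0$ if $d_i\ge1$. In particular $x'f'=0$, which gives

$$L_{i-1,a'}=-2+2(M+1)x'-2(M-1)f',$$

$$L_{i-1,a'+1}=-L_{i-1,a'-1}=2f'-2x'-2M(1-x'-f').$$

Let $\ell_m=L_{i-1,\lfloor m/2\rfloor}$. Substituting $d_i=0,1,2$, and using $f'\le2\eta$ and $M(1-x')\ge M\eta=3$, gives

$$\ell_{a-1}\ge-2,\qquad \ell_a\le-2,\qquad \ell_{a+1}\le0 .$$

Moreover, $\ell_a\le-6$ if $d_i=2$, while $\ell_a=-2$ if $d_i\le1$ and $f'=0$.

*Contribution of wheel $i+1$ or the clock.* Drop the index $i$ and put $D_m=V_m-V_{m+1}$. For $i=n$, we have $D_m=4$ unless $m\equiv t\pmod 4$, in which case $D_m=-12$.

For $i<n$, we have $D_m=(M+1)T_m+(M-1)T_{m+1}$. Here $T_{a+1}=-2$ for every value of $d_{i+1}$, because $f_{i+1}=0$ when $d_{i+1}=0$ and $x_{i+1}=0$ when $d_{i+1}=2$. Therefore

$$D_{a-1}=-D_{a+1}=4+(M-1)(2+T_a)\ge4,\qquad D_a=4-(M+1)(2-T_a)\le4 .$$

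If $d_{i+1}\le1$, one summand of $T_a$ is $2x_{i+1}-1$. Then $T_a\le2-2\eta$ and $D_a\le-2$. If $d_{i+1}=2$ and $f_{i+1}=0$, then $T_a=2$ and $D_a=4$.

*The signs.* By (2), apart from the stated exception in the first line,

$$\begin{aligned}
-\varphi_{a+3}=\varphi_{a-1}&=D_{a-1}+2xV_a+\tfrac32\ell_{a-1}\ge4-3,\\
\varphi_{a+1}&=D_{a+1}-2(1-x)V_{a+1}+\tfrac32\ell_{a+1}\le4-14M\eta,\\
\varphi_{a+2}&=-V_{a+2}-(1-2f)V_{a+3}+\tfrac32\ell_{a+2}\le-7M+3(M+1).
\end{aligned}$$

This proves the first claim. Finally,

$$\varphi_a=D_a-2fV_a+\tfrac32\ell_a .$$

This is at most $4-9$ if $d_i=2$, and at most $-2-3$ if $i<n$ and $d_{i+1}\le1$. Under the hypotheses of the third claim, it equals $4-3$ outside the exceptional phase. ∎

**Lemma A.3.** *Invariant (I) holds at all times.*

*Proof.* It holds initially. Suppose that it holds through time $t$. By Lemma A.2, every variable has been driven down during its rest, up to time $t+1$. By (M1), resting variables are at most $2\eta$, so only enabled wheels fire at time $t+1$. Also by (M1), resting variables with $m\le3$ are at most $\zeta$.

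Let $m\ge4$. Every completed transit began at $e\le\zeta$, so by (M2) it lasted at least $\tau_*$. By (M3), it suffices to find a completed transit inside the rest of $e_{i,m}$.

- If $m\le a_i+2$, take the transit of wheel $i$ from position $m-3$ to $m-2$.
- If $m=a_i+3$, the rest began at the last firing of wheel $i$. That firing left $d_i\ge1$ and, if $i<n$, $d_{i+1}=0$. If now $d_i=0$ or $d_{i+1}\ge1$, an adjacent wheel has fired since. That wheel was not enabled just before wheel $i$ fired, so its whole transit lies inside the rest. ∎

#### A.2.5 Completing the proof

Suppose that some wheel is enabled and no firing occurs for $\tau_*$ iterations. Then all $f_j\le\zeta$ by (M3). By Lemma A.2, the variable $e_{i,a_i+4}=1-x_i$ of an enabled wheel is driven down until the next firing. By (4), a firing must occur. In the confined game, the total wait is $O(1/\epsilon)$.

Since $a_i\le2a_{i-1}+2$, there are fewer than $2^{n+2}$ firings in total. Eventually, then, no wheel is enabled. At that point all $d_i=2$, since otherwise the largest $i$ with $d_i\le1$ would be enabled. After $\tau_*$ more iterations, all resting variables stay at most $\zeta$ forever. In the confined game this takes

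$$O(2^n/\epsilon)=O\big(\epsilon^{-1-3\log2/\log(3/2)}\big)\le\epsilon^{-7}$$

iterations.

When the wheels are exactly at their positions, $B_{i,m}=-1$ for $m\equiv a_i\pmod4$ and $B_{i,m}=1$ otherwise. Also $T_{i,a_i}=2d_{i+1}-2$ and $T_{i,a_i+1}=-2$. Thus, for $i<n$,

$$\sum_{m=0}^3V_{i,m}B_{i,m}=40M-2V_{i,a_i}=24M+4-4d_{i+1}.$$

Changing all digits from 0 to 2 lowers the weighted sum of these terms by $8\sum_{i<n}w_i\ge8$. Rounding errors and the additional terms of the confined game contribute $O(M\zeta)$. The term $i=n$ and the clock contribute $O(Mh^3)$. Hence in both games $J$ falls permanently by at least $c=7/(20C_1)$. As $n=O(\log(1/\epsilon))$, the plain game proves part (a).

For part (b), let $J_0$ be the initial win rate of the confined game. Take $\nu=\lceil2c^{-2}\log(1/\theta)\rceil$ independent copies on disjoint sets of agents. Let the team win if at least a fraction $J_0-c/2$ of the copies are won. This game has order at most $\nu K$.

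An agent's derivative is its derivative within its copy, multiplied by the probability $\kappa$ that the copy is pivotal. Since $\kappa\ge0.45^{\nu-1}>0$, all signs are unchanged and each copy follows its original run. By Hoeffding's inequality, the win rate is at least $1-e^{-\nu c^2/2}\ge1-\theta$ initially, and at most $\theta$ for $t\ge\epsilon^{-7}$. ∎

### A.3 Proofs of Proposition 3.4 and Corollary 3.5

Objective (1) separates over agents. Fix agent $k$, and for $b\in\{0,1\}$ put

$$q_b=\mathbb E[W\mid a_k=b],\qquad m_b^+=q_b(1-J),\qquad m_b^-=(1-q_b)J .$$

The agent's term is

$$\sum_b\pi_k(b)\Big[m_b^+\min\{\lambda_k(b),1+\epsilon\}-m_b^-\max\{\lambda_k(b),1-\epsilon\}\Big].$$

This is concave and piecewise linear in $\tilde p_k$, with slope $g_k=q_1-q_0$ inside the PPO ratio region. At each endpoint of the region, the slope drops by at least one of the numbers $m_b^\pm$. Since $|q_b-J|\le|g_k|$, each of them is at least $J(1-J)-|g_k|$. Outside the region, the slope therefore points inward with magnitude at least $J(1-J)-2|g_k|>0$. This proves the proposition.

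In the plain game, $|g_k|\le0.1$ and $J(1-J)\ge0.2475$. In the game of part (b), $|g_k|\le0.1\kappa$, while $J$ and $1-J$ are both at least $0.45\kappa$. Hence $J(1-J)\ge0.225\kappa$. The proposition applies in both cases, which proves the first claim of the corollary.

For the second claim, the analysis of each copy in Appendix A.2 uses only three properties of the updates:

1. The members of a group remain equal.
2. Every step lies in the trust region.
3. A full step is taken in the direction of $g_k$ whenever $|g_k|\ge c_\theta\epsilon^3$, for a suitable constant $c_\theta>0$.

The third suffices because every sign used has margin at least $w_n/(4K)$ in (3), or $h^3/4$ for the clock, and $\kappa\ge0.45^{\nu-1}$.

Parameter sharing gives the first property. A group's empirical objective is concave, and its breakpoints are among those of its expectation. While $p\in[\frac14,\frac34]^N$, each of its at most five slopes is an average of bounded independent variables, one per episode. By Hoeffding's inequality, a slope differs from its expectation by more than $c_\theta\epsilon^3/2$ with probability $e^{-\Omega_\theta(1/\epsilon)}$. When no such deviation occurs, the other two properties hold. A union bound over groups and iterations completes the proof. ∎

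### A.4 Proof of Theorem 3.6

**Reduction to nearly critical values.** On the cube, $|g_k|\le1$, mixed second derivatives of $J$ are at most 2 in absolute value, and pure second derivatives vanish. Let $v(x)=x(1-x)$. In each region, a full step has length between $\epsilon v(p_k)/2$ and $\epsilon$. For consecutive iterates $p,p'$, Taylor's formula gives

$$J(p')-J(p)\ge\frac\epsilon2\sum_kv(p_k)|g_k(p)|-N^2\epsilon^2 .$$

If the return decreases, the sum is at most $2N^2\epsilon$. Each summand changes by at most $N\epsilon$ along the segment $[p,p']$. On that segment, therefore,

$$\psi:=\sum_kv(p_k)^2g_k^2\le\beta^2,\qquad \beta:=3N^2\epsilon .$$

Every level that the run crosses downward thus belongs to $Z=J(\{p\in[0,1]^N:\psi\le\beta^2\})$. The drawdown is at most the Lebesgue measure $|Z|$.

**Curves that cover these values.** The polynomial $\psi$ has degree at most $2r+2$. For each relatively open face $\Phi$ of the cube of dimension $m\ge1$, consider the map

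$$\Phi\times\mathbb R\to\mathbb R^m,\qquad(p,\mu)\mapsto\mu\nabla_\Phi J(p)-\nabla_\Phi\psi(p).$$

By Sard's theorem, there is $\omega\in\mathbb R^N$ with $\|\omega\|_1\le\beta^2$ whose projection $\omega_\Phi$ is a regular value for every face. The preimage $\Gamma_\Phi$ of $\omega_\Phi$ is a smooth one-dimensional manifold, possibly empty.

Again by Sard's theorem, almost every $u\in Z$ is neither a value of $J$ at a vertex nor a critical value of $J$ on a face. For such $u$, minimize $\psi(p)+\langle\omega,p\rangle$ over the points of the cube with $J(p)=u$. The minimizer satisfies $\psi\le2\beta^2$ and lies in some face $\Phi$ of positive dimension. By Lagrange's rule it lifts to $\Gamma_\Phi$. Consequently,

$$|Z|\le\sum_\Phi\int_{\Gamma_\Phi\cap\{\psi\le2\beta^2\}}|dJ|\le\sum_\Phi\sum_k\int_{\Gamma_\Phi}\min\Big\{1,\frac{2\beta}{v(p_k)}\Big\}\,|dp_k|,\tag{5}$$

where $k$ ranges over the free coordinates of $\Phi$.

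**Counting intersections.** Almost every $\tau\in(0,1)$ is a regular value of $p_k$ on $\Gamma_\Phi$. For such $\tau$, the points of $\Gamma_\Phi\cap\{p_k=\tau\}$ are nondegenerate solutions of a system in $m+1$ unknowns. The system has one linear equation and $m$ equations of degree at most $2r+1$. By Bézout's theorem there are at most $(2r+1)^m$ such points.

By the one-dimensional area formula, each integral on the right of (5) is at most

$$(2r+1)^m\int_0^1\min\Big\{1,\frac{2\beta}{v(\tau)}\Big\}d\tau\le2(2r+1)^m\int_0^{1/2}\min\Big\{1,\frac{4\beta}\tau\Big\}d\tau\le8\beta(2r+1)^m\log(e/\epsilon).$$

There are $\binom Nm2^{N-m}$ faces of dimension $m$, each with at most $N$ free coordinates. Summing gives

$$|Z|\le8\beta N(2r+3)^N\log(e/\epsilon)=24N^3(2r+3)^N\epsilon\log(e/\epsilon).\qquad∎$$
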